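# A SHORT CONVERGENCE PROOF FOR THE INEXACT BOOSTED DIFFERENCE OF CONVEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short, self-contained proof of the convergence theorem of Bui, Pham, Tran and Tran for the Inexact Boosted Difference of Convex Algorithm (iBDCA). The objective is a difference of two smooth, strongly convex functions, the first of which has a Lipschitz gradient. We assume that the objective has the Łojasiewicz property with exponent $\theta$ and that the iterates have a cluster point. One monotone sequence, built from a truncated distance to that point, yields both the convergence of the iterates and the error bound needed for their rates. It replaces the usual trapping and finite-length arguments. Convergence is finite for $\theta<1/2$, linear for $\theta=1/2$, and has the stated power rates for $\theta>1/2$. For $\theta=1/2$, the values converge Q-linearly and the iterates R-linearly. A quadratic example shows that Q-linear convergence of the iterates, which the original statement asserts if read literally, can fail.

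**Keywords:** boosted difference of convex functions algorithm; convergence rates; DC functions; Łojasiewicz property; truncated distance

## 1. Introduction

We study the *Difference of Convex* (DC) problem

$$(\mathcal P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x):=g(x)-h(x),$$

where $g,h:\mathbb R^n\to\mathbb R$ are continuously differentiable and strongly convex with modulus $\rho>0$. Any difference of two smooth convex functions takes this form once $\frac\rho2\|x\|^2$ is added to both.

The classical method for $(\mathcal P)$ is the *DC Algorithm* (see Tao & An, 1997). Aragón-Artacho et al. (2018) added a line search to it and obtained the *Boosted DC Algorithm* (BDCA). Bui et al. (2026) then allowed a relative error in the subproblem, which gives the *Inexact Boosted DC Algorithm* (iBDCA). Their main result, Theorem 3.6, assumes that $\nabla g$ is Lipschitz, that $\phi$ has the Łojasiewicz property, and that the iterates have a cluster point. It asserts convergence to that point, with rates determined by the Łojasiewicz exponent $\theta$.

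Bui et al. obtain convergence from a criterion in Khanh et al. (2024), which goes back to Absil et al. (2005). For the rates they refer to Aragón-Artacho et al. (2018), who follow Attouch and Bolte (2009). The shortest complete route known to us combines the argument of Absil et al. (2005), also used by Bento et al. (2025, Theorem 1), with the rate analysis of Frankel et al. (2015, Theorem 5). Write $x^*$ for the cluster point and $r_k=\phi(x_k)-\phi(x^*)$. After a one-step estimate due in essence to Łojasiewicz (1984), that route has three stages:

1. choose a suitable index and prove that all later iterates are trapped in a ball around $x^*$;
2. deduce that the path has finite length, and hence converges;
3. sum the tail of the path to obtain $\|x_k-x^*\|\le Kr_k^{1-\theta}$.

Our contribution is to replace all three stages by one observation: for suitable $\varepsilon,K>0$, the sequence

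$$\min\{\|x_k-x^*\|,\varepsilon\}-Kr_k^{1-\theta} \tag{1.1}$$

is eventually nondecreasing. It tends to zero along a subsequence, so it is eventually nonpositive. This is already the error bound of stage 3, and convergence follows from it. We have not found this use of a truncated distance in the literature. The other ingredients are known, and we prove and credit them below.

One clause of the original theorem needs a correction. Definition 2.8 of Bui et al. (2026) defines linear convergence as Q-linear convergence. With that definition, the assertion about the iterates is false for $\theta=1/2$ (Example 3.5). We prove it in the R-linear sense, which is what the argument of Aragón-Artacho et al. (2018) provides. Every other assertion is proved as stated, or in a stronger form.

Section 2 fixes the notation and records two elementary inequalities. Section 3 contains the algorithm, the proof, and the discussion of the linear rate. Section 4 concludes.

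## 2. Preliminaries and Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbb B(x,r)$ for the closed ball with center $x$ and radius $r$. A point $x$ is *stationary* if $\nabla\phi(x)=0$.

For all $x,y\in\mathbb R^n$, strong convexity gives

$$g(y)-g(x)\le\langle\nabla g(y),y-x\rangle-\tfrac\rho2\|y-x\|^2,\qquad h(y)-h(x)\ge\langle\nabla h(x),y-x\rangle+\tfrac\rho2\|y-x\|^2.$$

Subtracting, we get

$$\phi(y)-\phi(x)\le\langle\nabla g(y)-\nabla h(x),y-x\rangle-\rho\|y-x\|^2. \tag{2.1}$$

For $0<t\le s$ and any nonzero $p\le1$, we also have

$$\frac{s^p-t^p}{p}=\int_t^s\tau^{p-1}\,d\tau\ge s^{p-1}(s-t). \tag{2.2}$$

**Definition 2.1.** The function $\phi$ has the *Łojasiewicz property with exponent* $\theta\in[0,1)$ if each stationary point $\bar x$ admits a constant $M>0$ and a neighborhood on which

$$|\phi(x)-\phi(\bar x)|^\theta\le M\|\nabla\phi(x)\|. \tag{2.3}$$

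We apply (2.3) only where $\phi(x)>\phi(\bar x)$, so the convention for $0^0$ plays no role.

**Definition 2.2.** A sequence $\{z_k\}$ converges to $z$ *Q-linearly* if, for some $q\in(0,1)$, we have $\|z_{k+1}-z\|\le q\|z_k-z\|$ for all large $k$. It converges *R-linearly* if, for some $C>0$ and $q\in(0,1)$, we have $\|z_k-z\|\le Cq^k$ for all large $k$.

## 3. Inexact Boosted Difference of Convex Algorithm

The method of Bui et al. (2026) is the following.

**Algorithm 1: iBDCA**

**Step 1.** Choose $\alpha>0$, $\bar\lambda>0$, $\beta\in(0,1)$ and $x_0\in\mathbb R^n$. Put $k=0$.

**Step 2.** Choose $y_k$ with $\|\nabla g(y_k)-\nabla h(x_k)\|\le\frac\rho2\|y_k-x_k\|$.

**Step 3.** Put $d_k=y_k-x_k$. If $d_k=0$, stop and return $x_k$.

**Step 4.** Let $\lambda_k$ be the first of the numbers $\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots$ for which
$$\phi(y_k+\lambda_kd_k)\le\phi(y_k)-\tfrac\alpha2\lambda_k\|d_k\|^2.$$

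**Step 5.** Put $x_{k+1}=y_k+\lambda_kd_k$, increase $k$ by one, and return to Step 2.

As in the original theorem, we consider a sequence that the algorithm does generate. Bui et al. show that Step 4 can always be completed when $\alpha<\rho$, but our proof does not use this. If the algorithm stops at $x_k$, we put $x_j=x_k$ for $j>k$.

### 3.1. Analysis of Convergence

We begin with the basic estimates for one iteration, which also appear in Bui et al. (2026).

**Proposition 3.1.** *Let $\nabla g$ be Lipschitz with constant $L$, and put $b=L+\rho/2$. Every completed iteration satisfies*

$$\phi(x_k)-\phi(x_{k+1})\ge\tfrac\rho2\|d_k\|^2,\qquad \|\nabla\phi(x_k)\|\le b\|d_k\|,\qquad \|x_{k+1}-x_k\|\le(1+\bar\lambda)\|d_k\|. \tag{3.1}$$

**Proof.** By Step 4, inequality (2.1) and Step 2,

$$\phi(x_{k+1})-\phi(x_k)\le\phi(y_k)-\phi(x_k)\le\tfrac\rho2\|d_k\|^2-\rho\|d_k\|^2.$$

The second estimate follows from $\nabla\phi(x_k)=[\nabla g(x_k)-\nabla g(y_k)]+[\nabla g(y_k)-\nabla h(x_k)]$ and Step 2. The third follows from $x_{k+1}-x_k=(1+\lambda_k)d_k$. □

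We now state and prove the main theorem.

**Theorem 3.2.** *Let $\nabla g$ be Lipschitz, and let $\phi$ have the Łojasiewicz property with exponent $\theta\in[0,1)$. Suppose that a sequence $\{x_k\}$ generated by Algorithm 1 has a cluster point $x^*$. Then $x^*$ is stationary and $x_k\to x^*$. In addition:*

*(i) if $\theta\in[0,\frac12)$, the algorithm stops at $x^*$ after finitely many iterations;*

*(ii) if $\theta=\frac12$, then $\phi(x_k)\to\phi(x^*)$ Q-linearly and $x_k\to x^*$ R-linearly;*

*(iii) if $\theta\in(\frac12,1)$, there are $\eta_1,\eta_2>0$ such that, for all large $k$,*

$$\|x_k-x^*\|\le\eta_1k^{-\frac{1-\theta}{2\theta-1}},\qquad \phi(x_k)-\phi(x^*)\le\eta_2k^{-\frac1{2\theta-1}}.$$

**Proof.** If the algorithm stops at $x_k$, then Step 2 gives $\nabla g(x_k)=\nabla h(x_k)$, and all the assertions hold. Assume therefore that $d_k\ne0$ for every $k$.

By (3.1), the sequence $r_k=\phi(x_k)-\phi(x^*)$ is strictly decreasing. It tends to zero along a subsequence, so $r_k>0$ and $r_k\to0$. By (3.1) again, $d_k$, $\nabla\phi(x_k)$ and $x_{k+1}-x_k$ all tend to zero. In particular $\nabla\phi(x^*)=0$, and we can choose $M,\varepsilon>0$ so that (2.3), with $\bar x=x^*$, holds on $\mathbb B(x^*,2\varepsilon)$.

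*One step near $x^*$.* Suppose that $x_k\in\mathbb B(x^*,2\varepsilon)$. Then $r_k^\theta\le Mb\|d_k\|$, so (3.1) gives

$$r_k-r_{k+1}\ge\frac{\rho}{2Mb}\,r_k^\theta\|d_k\|\ge c\,r_k^{2\theta},\qquad c:=\frac{\rho}{2M^2b^2}. \tag{3.2}$$

Put $K=\dfrac{2Mb(1+\bar\lambda)}{(1-\theta)\rho}$. By (2.2) with $p=1-\theta$ and the first inequality in (3.2),

$$K\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big)\ge K(1-\theta)\,r_k^{-\theta}(r_k-r_{k+1})\ge(1+\bar\lambda)\|d_k\|\ge\|x_{k+1}-x_k\|. \tag{3.3}$$

*Convergence.* Let $\delta_k=\min\{\|x_k-x^*\|,\varepsilon\}$. Whenever $\|x_{k+1}-x_k\|\le\varepsilon$, and hence for all large $k$, we have

$$\delta_k-\delta_{k+1}\le K\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big).$$

Indeed, if $x_k\in\mathbb B(x^*,2\varepsilon)$, the left side is at most $\|x_{k+1}-x_k\|$ and (3.3) applies. Otherwise $\delta_k=\delta_{k+1}=\varepsilon$, and the left side is zero.

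Thus $\delta_k-Kr_k^{1-\theta}$ is eventually nondecreasing. It tends to zero along a subsequence, so it is eventually nonpositive. Since $r_k\to0$, there is $N\ge1$ such that

$$\|x_k-x^*\|\le Kr_k^{1-\theta}<\varepsilon\qquad\text{for all }k\ge N. \tag{3.4}$$

Hence $x_k\to x^*$, and (3.2) holds for all $k\ge N$.

*Rates.* (i) From (3.2) we get $r_k^{1-2\theta}\ge c$ for $k\ge N$. If $\theta<\frac12$, this contradicts $r_k\to0$, so the algorithm must stop.

(ii) If $\theta=\frac12$, then (3.2) gives $0<r_{k+1}\le(1-c)r_k$ for $k\ge N$. By (3.4), $\|x_k-x^*\|\le K\sqrt{r_N}\,(1-c)^{(k-N)/2}$.

(iii) If $\theta>\frac12$, then (2.2) with $p=1-2\theta$ and (3.2) give

$$r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)\,r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)c\qquad(k\ge N).$$

Therefore $r_k^{1-2\theta}\ge(2\theta-1)ck/2$ for $k\ge2N$, which is the bound on the values. The bound on the iterates follows from (3.4). □

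**Remark 3.3.** Inequality (3.3) is the discrete Łojasiewicz estimate of Absil et al. (2005). The passage from (3.2) and (3.4) to the rates follows Frankel et al. (2015, Theorem 5). That theorem already gives finite termination for $\theta<\frac12$, as do Bento et al. (2025). For $0<\theta<\frac12$, this is stronger than the linear rate stated by Bui et al. (2026).

The simplification lies in the paragraph headed *Convergence*. The usual proof makes the sum $\|x_k-x^*\|+Kr_k^{1-\theta}$ small at one index and then shows that the iterates never leave the region where (3.3) is valid. The truncated distance is constant far from $x^*$, so iterates outside that region do no harm. Taking the difference (1.1) instead of the sum then gives the error bound directly, without an infinite series or a Cauchy argument.

### 3.2. The Linear Rate of the Iterates

This subsection is not needed for Theorem 3.2. It explains how far assertion (ii) can be strengthened.

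**Proposition 3.4.** *Under the assumptions of Theorem 3.2 with $\theta=\frac12$, there are $C>0$ and $q\in(0,1)$ such that*

$$\|x_{k+j}-x^*\|\le Cq^j\|x_k-x^*\|\qquad\text{for all large }k\text{ and all }j\ge0. \tag{3.5}$$

**Proof.** We may assume that the algorithm does not stop. Since $\nabla h(x^*)=\nabla g(x^*)$, inequality (2.1) with $x=x^*$ and $y=x_k$ gives $r_k\le L\|x_k-x^*\|^2$. For $k\ge N$, it follows from (3.4) and (3.2) that

$$\|x_{k+j}-x^*\|\le K(1-c)^{j/2}\sqrt{r_k}\le K\sqrt L\,(1-c)^{j/2}\|x_k-x^*\|.\qquad\square$$

Q-linear convergence is the statement (3.5) with $C=1$. The next example shows that this can fail, even when the subproblems are solved exactly.

**Example 3.5.** On $\mathbb R^2$, let

$$g(u,v)=8u^2+32uv+128v^2,\qquad h(u,v)=5u^2+32uv+80v^2,$$

so that $\phi(u,v)=3u^2+48v^2\ge0$. The function $h(u,v)-(u^2+v^2)=4(u+4v)^2+15v^2$ is convex, and $g=h+\phi$. Hence $g$ and $h$ are strongly convex with modulus $\rho=2$.

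The gradient of $g$ is linear, hence Lipschitz, and the origin is the only stationary point. Since $\|\nabla\phi\|^2\ge12\phi$, the Łojasiewicz property holds with $\theta=\frac12$.

Take $\alpha=\bar\lambda=1$, any $\beta\in(0,1)$, and $x_0=(0,1)$. In Step 2, solve $\nabla g(y_k)=\nabla h(x_k)$ exactly. The first two iterations are as follows.

| $k$ | $x_k$ | $\nabla h(x_k)=\nabla g(y_k)$ | $y_k$ | $y_k+d_k$ | $\phi(y_k)-\phi(y_k+d_k)$ | $\frac12\lVert d_k\rVert^2$ |
|---|---|---|---|---|---|---|
| $0$ | $(0,1)$ | $(32,160)$ | $(1,\frac12)$ | $(2,0)$ | $3$ | $\frac58$ |
| $1$ | $(2,0)$ | $(20,64)$ | $(1,\frac18)$ | $(0,\frac14)$ | $\frac34$ | $\frac{65}{128}$ |

The last two columns show that Step 4 accepts $\lambda_k=1$ both times, so $x_2=x_0/4$. The equation for $y_k$ and the test in Step 4 are invariant under scaling. Consequently

$$x_{2j}=4^{-j}(0,1),\qquad x_{2j+1}=4^{-j}(2,0)\qquad(j\ge0).$$

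Thus $x_k\to0$, but $\|x_{2j+1}\|=2\|x_{2j}\|$ for every $j$. The convergence of the iterates is not Q-linear.

## 4. Conclusion

We have reproved the convergence theorem for iBDCA under its original assumptions: a Lipschitz gradient for $g$, the Łojasiewicz property for $\phi$, and a cluster point of the iterates. The main points are:

- The monotonicity of (1.1) gives convergence and the error bound together, in place of the trapping, finite-length and tail-sum arguments.
- The rates follow from this bound and the single recursion (3.2).
- For $\theta=\frac12$, the iterates converge R-linearly and satisfy (3.5), but need not converge Q-linearly.
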